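\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{rems}[thm]{Remarks}
\newcommand{\R}{\mathbb{R}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Finite-dimensional models of a line of FIFO queues: optimal size and aggregation error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Network digital twins built on the logistic queue model use one differential equation per link and are fed with traffic counts aggregated over time. We determine how far both features can be improved in the worst case. The network is a line of $n\geq2$ first-in first-out (FIFO) fluid queues of speed $\mu$, in which every flow crosses at most two links. Inflow rates are at most $P\mu$ with $P>1/2$, and only inflows that keep all queues at most $k$ are considered. Put $\gamma=\sqrt{P^2+4P}-P>1$. We prove that the smallest worst-case queue error of a deterministic model with $d$ differential equations is $k\min\{1,\gamma^n/d\}$, up to factors depending only on $P$. The upper bound is attained by an explicit smooth system, and the lower bound also holds for deterministic simulators with $d$ bits of memory. For instance, when the peak rate equals the link speed, a small error $\varepsilon k$ takes $\Theta((\sqrt5-1)^n/\varepsilon)$ equations. We also prove that the smallest worst-case error obtainable from counts aggregated every $dt$ seconds is of order $\min\{k,\gamma^n\mu\,dt\}$, even with unlimited memory.
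\end{abstract}

\end{frontmatter}

\section{Introduction}

A digital twin (DT) of a communication network receives measurements of the incoming traffic and returns estimates of queue sizes and delays. It is useful only if it is much cheaper to run than a packet simulation. Fluid models are attractive for this purpose, since their size does not grow with the number of packets.

\medskip

Coltraro, Ruiz and Velasco \cite{CRV}, continuing \cite{CURSA}, build such a DT from the \emph{logistic queue model}. A server of speed $\mu$ with inflow $X$ is described by
\begin{equation}\label{logistic}
q'=X-Y,\qquad Y=\mu+e^{-\alpha q}\left(\min\{\mu,X\}-\mu\right).
\end{equation}
They establish positivity, emptying and a FIFO property, and find close agreement with a packet simulator on one server. Two further simplifications turn \eqref{logistic} into a network model. Flows that share a server and then separate are assigned the outflows $Y_i=(X_i/X)Y$, so that one equation per link is enough. Moreover, traffic is supplied as counts over intervals of length $dt$, at a cost that they estimate, for one server, as at most $\mu\,dt$.

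\medskip

One would expect these simplifications to be easy to refine: a few more equations per link and a somewhat smaller $dt$ should give a twin with an error guarantee. In this paper we find the exact order of the cost of such a guarantee on a line of identical FIFO links with bounded queues and bounded inflow rates. As soon as the peak rate allows queues to form at all, the cost is exponential in the number of links, although no flow crosses more than two of them. We find the base of the exponential and construct a smooth model that attains it.

\section{Related work}

For a single server, the reference fluid model is Vickrey's point queue \cite{Vickrey}, whose explicit solution is studied in \cite{HFY}. Models with a smooth outflow function go back at least to Agnew \cite{Agnew}. One equation is then enough to approximate the queue size as well as desired.

\medskip

With several flows, the order of the fluid inside the buffer matters. Briat et al.\ \cite{Briat} derive the exact outflow of each flow, which involves a state-dependent delay. They also show that a popular differential equation model, which serves each flow in proportion to its backlog, fails for oscillating inflows. This is the closest earlier result that we know. It concerns one particular model, and leaves open what other models with more equations can do. In a similar way, the analysis of the cost of event-driven fluid simulation in \cite{Figueiredo}, and the exponentially large programs for worst-case FIFO delays in \cite{BS}, give the cost of particular methods.

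\medskip

FIFO networks with feedback can depend strongly on their initial conditions \cite{Whitt} and can be unstable \cite{Bramson,Andrews}. The network considered here has no feedback, and its queues are bounded independently of its length. Convergence of a packet model to multi-commodity fluid flows on a fixed network is proved in \cite{SVZ}. We have not found in the literature the growth rate of errors along a FIFO line, nor a lower bound that applies to all finite-dimensional models of it.

\medskip

Several of our tools are borrowed. The use of the Borsuk--Ulam theorem against continuous encodings is standard in approximation theory \cite{DHM}. Its counting analogue gives memory bounds for sums over sliding windows \cite{BEFK}, and our lower bound for $n=2$ is close in spirit to these. Dimension bounds for exact prediction in a linear transport scheme appear in \cite{PCD}. The model of Section~\ref{sec:upper} is a smooth version of a calendar queue \cite{Brown}.

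\subsection{Contributions}

Consider a line of $n\geq2$ FIFO links with flows of at most two hops, inflow rates at most $P\mu$ where $P>1/2$, and queues at most $k$. Let $\gamma=\sqrt{P^2+4P}-P$. We prove the following worst-case results, all sharp up to factors that depend only on $P$.
\begin{enumerate}
\item Errors in the cumulative inflows are amplified by a factor of order at most $\gamma^n$, and this factor is attained (Theorems~\ref{thm:stab} and~\ref{thm:amp}).
\item The best deterministic model with $d$ differential equations has error of order $k\min\{1,\gamma^n/d\}$ (Theorem~\ref{thm:main}). The model need not be organized link by link, and its stiffness is not restricted.
\item The best estimate from aggregated counts has error of order $\min\{k,\gamma^n\mu\,dt\}$ (Theorem~\ref{thm:agg}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} defines the network and the class of models. Section~\ref{sec:stab} bounds the propagation of errors, and Section~\ref{sec:upper} uses this bound to build a smooth model. Section~\ref{sec:amp} constructs inflows that amplify errors at the largest possible rate. The two optimality theorems follow in Section~\ref{sec:limits}.

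\subsection{Notations}

Unless $\mu$ is displayed, time is measured in units in which $\mu=1$.
\begin{enumerate}
\item[-] \emph{Cumulative function}: a continuous nondecreasing function on $\R$ that vanishes for $t\leq0$. The norm $\|\cdot\|$ is the supremum over time.
\item[-] \emph{Peak rate}: $P>1/2$. It bounds each external inflow.
\item[-] \emph{Queue bound}: $k>0$.
\item[-] \emph{Critical share}: $\theta\in(1/2,1)$, the positive root of
\begin{equation}\label{theta}
\theta^2=P(1-\theta).
\end{equation}
\item[-] \emph{Gain per link}: $\gamma=2\theta=\sqrt{P^2+4P}-P\in(1,2)$.
\item[-] \emph{Constants}: $c,C,c_0,C_0$ are positive and depend only on $P$.
\end{enumerate}

\section{The FIFO line and its models}\label{sec:model}

In this section we define the system to be predicted and the models allowed to predict it. Consider first an initially empty server that receives two flows with cumulative functions $A$ and $B$. Put
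\begin{equation}\label{link}
\begin{gathered}
R(t)=t-A(t)-B(t),\qquad I(t)=\sup_{s\leq t}R(s),\\
q=I-R,\qquad \Lambda(t)=t+q(t)=A(t)+B(t)+I(t).
\end{gathered}
\end{equation}
For $t\geq0$, $I(t)$ is the unused service capacity, $q(t)$ is the size of Vickrey's point queue, and $\Lambda(t)$ is the \emph{exit time} of the fluid that arrives at $t$. Under FIFO, the cumulative outflow $\Phi=\Phi(A,B)$ of the first flow is given by
\begin{equation}\label{fifo}
\Phi(\Lambda(t))=A(t).
\end{equation}

\begin{rems}\label{rem:basic}
The following facts are immediate from \eqref{link}.
\begin{enumerate}
\item $\Lambda$ is nondecreasing, maps $\R$ onto $\R$, and its increments dominate those of $A$. Hence $\Phi$ is a well-defined, $1$-Lipschitz cumulative function.
\item The values $q(t)$ and $\Phi(t)$ depend only on the arrivals up to time $t$.
\item If $A+B$ changes by at most $\eta$, then $I$ changes by at most $\eta$ and $q$ by at most $2\eta$.
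\item Replacing $A(t),B(t)$ by $\zeta A(t/\zeta),\zeta B(t/\zeta)$, with $\zeta>0$, rescales $q$ and $\Phi$ in the same way and preserves peak rates.
\end{enumerate}
\end{rems}

\begin{defn}[\textbf{FIFO line}]
There are links $1,\dots,n$ and flows $0,\dots,n$. Flow $j$ crosses link $j$ and then link $j+1$, whichever of these exist. Its inflow rate $X_j$ is piecewise continuous, with cumulative function $A_j$. Thus
\[
B_0=A_0,\qquad B_j=\Phi(A_j,B_{j-1})\quad(1\leq j\leq n).
\]
We write $R_j,I_j,q_j,\Lambda_j$ for the functions \eqref{link} of the pair $(A_j,B_{j-1})$. The inflow $X=(X_0,\dots,X_n)$ is \emph{admissible} if $0\leq X_j\leq P$ and $q_j\leq k$ for all $j$ and all times.
\end{defn}

If $P\leq1/2$, induction on $j$ shows that no queue ever forms. The assumption $P>1/2$ therefore excludes only the trivial case.

\begin{defn}[\textbf{Model with $d$ equations}]\label{def:model}
A model is a system
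\[
z'(t)=F(t,z(t),X(t)),\qquad z(0)=z_0\in\R^d,\qquad \hat q(t)=G(t,z(t),X(t)),
\]
whose solution exists for all $t\geq0$ for every admissible inflow. Here $F$ is continuous and locally Lipschitz in $z$, and $G$ is an arbitrary function with values in $\R^n$. The \emph{error} of the model is the supremum of $|\hat q_j(t)-q_j(t)|$ over all $j$, $t$ and admissible $X$. We denote by $\mathcal E_n(d)$ the infimum of the error over all such models.
\end{defn}

The functions $F$ and $G$ may depend on $n$, $k$ and $P$. The definition includes networks of logistic queues with fixed parameters and any locally Lipschitz rule for separating flows. (The rule $Y_i=(X_i/X)Y$ has to be regularized near $X=0$.) It also includes multi-compartment models and trained neural differential equations.

\section{Propagation of errors}\label{sec:stab}

In this section we show that errors grow by a factor of at most $\gamma$ per link. The supremum norm alone is too crude for this, so we allow an error to be split between time and volume, as in the L\'evy metric. Two cumulative functions $B,\tilde B$ are called \emph{$(a,b)$-close} if
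\[
B(t)\leq\tilde B(t+a)+b\quad\text{and}\quad\tilde B(t)\leq B(t+a)+b\qquad\text{for all }t\in\R.
\]

\begin{prop}[\textbf{One link}]\label{prop:one}
Let $A,\tilde A$ be $P$-Lipschitz cumulative functions with $\|A-\tilde A\|\leq\eta$. Let $B,\tilde B$ be $(a,b)$-close with $a\geq0$, and let $\|B-\tilde B\|\leq D$. Then $\Phi=\Phi(A,B)$ and $\tilde\Phi=\Phi(\tilde A,\tilde B)$ are $(a',b')$-close whenever
\begin{equation}\label{cond}
b'\geq Pa+\eta\qquad\text{and}\qquad a'+b'\geq b+D+\eta.
\end{equation}
\end{prop}

\begin{proof}
Given $u\in\R$, choose $t$ with $\Lambda(t)=u$ and put $x=A(t)-\tilde A(t-a)$. Then $x\leq Pa+\eta\leq b'$. We have $\tilde B(t-a)\leq B(t)+b$ and $\tilde I(t-a)\leq\tilde I(t)\leq I(t)+D+\eta$. Hence, by \eqref{link},
\[
\tilde\Lambda(t-a)\leq u-x+b+D+\eta\leq u+a'+(b'-x).
\]
Since $\tilde\Phi$ is nondecreasing and $1$-Lipschitz, and $b'-x\geq0$,
\[
\Phi(u)-x=\tilde A(t-a)=\tilde\Phi(\tilde\Lambda(t-a))\leq\tilde\Phi(u+a')+b'-x.
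\]
This is one of the two inequalities. The other follows by symmetry.
\end{proof}

The next theorem allows errors both in the inflows and in the computation of each link.

\begin{thm}[\textbf{Error propagation}]\label{thm:stab}
Let $A_j,\tilde A_j$ be $P$-Lipschitz cumulative functions, and let $B_j,q_j$ be produced by the line from $A_0,\dots,A_n$. Let $\tilde B_0,\dots,\tilde B_n$ be cumulative functions with $\|\tilde B_0-A_0\|\leq\eta_0$ and
\[
\|\tilde A_j-A_j\|+\|\tilde B_j-\Phi(\tilde A_j,\tilde B_{j-1})\|\leq\eta_j\qquad(1\leq j\leq n).
\]
Let $\tilde q_j$ be the queue of the pair $(\tilde A_j,\tilde B_{j-1})$. Then
\[
\|B_j-\tilde B_j\|\leq E_j\quad\text{and}\quad\|q_j-\tilde q_j\|\leq2E_j,\qquad\text{where }E_j=\frac1{\gamma-1}\sum_{i=0}^j\gamma^{j-i}\eta_i.
\]
\end{thm}

\begin{proof}
Since $1<\gamma<2$, we have $E_j\geq(\gamma-1)E_j\geq\eta_j$ and $E_j\geq\gamma E_{j-1}+\eta_j$. We prove by induction the statement
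\begin{equation}\tag{$*_j$}
B_j,\tilde B_j\text{ are $(a,b)$-close whenever }a\geq0,\ b\geq\eta_j\text{ and }\theta a+b\geq E_j.
\end{equation}
With $(a,b)=(0,E_j)$, it gives $\|B_j-\tilde B_j\|\leq E_j$. Statement $(*_0)$ holds because both functions are nondecreasing.

Assume $(*_{j-1})$, and let $(a',b')$ satisfy the three conditions of $(*_j)$. Define
\[
x=\min\{b'-\eta_j,\ \gamma E_{j-1}\}\geq0,\qquad a=\frac xP,\qquad b=E_{j-1}-\theta a.
\]
By \eqref{theta}, $\theta a=x(1-\theta)/\theta\leq2(1-\theta)E_{j-1}$. Therefore $b\geq(\gamma-1)E_{j-1}\geq\eta_{j-1}$, and $B_{j-1},\tilde B_{j-1}$ are $(a,b)$-close.

Clearly $b'\geq Pa+\eta_j$. For either value of the minimum we have $\theta a'+x\geq\gamma E_{j-1}$, and so
\[
a'+b'\geq\Big(2E_{j-1}-\frac x\theta\Big)+x+\eta_j=2E_{j-1}-\theta a+\eta_j=b+E_{j-1}+\eta_j.
\]
Put $\xi=\|\tilde B_j-\Phi(\tilde A_j,\tilde B_{j-1})\|$. We have verified \eqref{cond} for the pair $(a',b'-\xi)$, with $D=E_{j-1}$ and $\eta=\eta_j-\xi$. Hence $B_j$ and $\Phi(\tilde A_j,\tilde B_{j-1})$ are $(a',b'-\xi)$-close, and $(*_j)$ follows.

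Finally, Remarks~\ref{rem:basic} give $\|q_j-\tilde q_j\|\leq2(E_{j-1}+\eta_j)\leq2E_j$.
\end{proof}

\section{A smooth model with an error guarantee}\label{sec:upper}

In this section we construct the model that gives the upper bound. Each link has one equation for its queue size. The remaining equations sort the arriving fluid by its predicted exit time and release it shortly after that time.

\subsection{One link}

Fix a nondecreasing $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$. The function $\chi(u)=\varphi(u+1)-\varphi(u)$ is nonnegative, vanishes outside $(-1,1)$ and has integral $1$. Its integer translates add up to $1$. Given $h>0$, put
\[
M=\Big\lceil\frac{2k}h\Big\rceil+5,\qquad\nu=\frac{\log(3M+1)}h,\qquad\chi_i(u)=\sum_{l\equiv i\ (\mathrm{mod}\ M)}\chi\Big(\frac uh-l\Big).
\]
For piecewise continuous rates $x=A'\geq0$ and $y=B'\geq0$, consider the $M+1$ equations
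\begin{equation}\label{calendar}
\begin{cases}
\hat q'=x+y-\varphi(\hat q/h),\\
f_i'=x\,\chi_i(t+\hat q)-\nu\,\chi_i(t-2h)\,f_i,\qquad i=1,\dots,M,
\end{cases}
\end{equation}
with zero initial conditions. The predicted outflow rate of the first flow is $\hat y=\nu\sum_i\chi_i(t-2h)f_i$. Its cumulative function is $\hat\Phi=A-\sum_if_i$, so this flow is conserved.

\begin{prop}[\textbf{Positivity and accuracy}]\label{prop:cal}
System \eqref{calendar} has a unique solution for all $t\geq0$, and this solution is nonnegative. If the exact queue of $(A,B)$ satisfies $q\leq2k$, then at all times
\[
0\leq\hat q-q\leq h\qquad\text{and}\qquad0\leq\Phi(A,B)-\hat\Phi\leq6h.
\]
\end{prop}

\begin{proof}
The first equation is globally Lipschitz in $\hat q$, and $\hat q'\geq0$ whenever $\hat q\leq0$. The other equations are linear with nonnegative sources. This proves the first assertion.

Write $\hat q=\hat I-R$, where $\hat I(t)=\int_0^t(1-\varphi(\hat q/h))$ is nondecreasing. From $\hat q\geq0$ we get $\hat I\geq I$. If $s$ is the last time in $[0,t]$ with $\hat q(s)\leq h$, then $\hat I(t)=\hat I(s)\leq h+R(s)\leq h+I(t)$. Thus $0\leq\hat q-q\leq h$.

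For $l\in\mathbb Z$, say that \emph{slot $l$} receives fluid at rate $x\,\chi((t+\hat q)/h-l)$. This fluid is stored in the variable $f_i$ with $i\equiv l$. It satisfies $(l-1)h<t+\hat q(t)<(l+1)h$, and hence
\begin{equation}\label{slot}
(l-2)h<\Lambda(t)<(l+1)h,\qquad(l-2)h-2k<t<(l+1)h.
\end{equation}
Since $\Phi$ is $1$-Lipschitz, each slot receives at most $3h$ in total.

The term of index $l$ in $\chi_i(t-2h)$ drains $f_i$ only during $((l+1)h,(l+3)h)$. By \eqref{slot} and $Mh\geq2k+5h$, this is after slot $l$ has been filled and before slot $l+M$ starts to fill. The drain multiplies $f_i$ by $e^{-\nu h}=1/(3M+1)$. Since $(h/M+3h)/(3M+1)=h/M$, induction shows that at most $h/M$ remains after each drain.

Now fix $t$. For $u\leq t$, the amount of the first flow that has arrived by $t$ and has exit time greater than $u$ is $A(t)-\Phi(u)$. By \eqref{slot}, fluid with exit time greater than $t$ lies in slots whose drain has not started. Also, a slot whose drain has not finished receives only fluid with exit time greater than $t-5h$. Adding the $M$ remainders, we obtain
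\[
A(t)-\Phi(t)\leq\sum_if_i(t)\leq A(t)-\Phi(t-5h)+h\leq A(t)-\Phi(t)+6h.\qedhere
\]
\end{proof}

\subsection{The whole line}

\begin{thm}[\textbf{Upper bound}]\label{thm:upper}
For $0<\varepsilon\leq1$ there is a model with error at most $\varepsilon k$ and at most $C_0\gamma^n/\varepsilon$ equations. Its right-hand side is $C^\infty$ and its variables are nonnegative.
\end{thm}

\begin{proof}
Use \eqref{calendar} at link $j$ with $x=X_j$ and $y=\hat y_{j-1}$, where $\hat y_0=X_0$, and with step
\[
h_j=c_0\,\varepsilon k\,\gamma^{j/2-n},\qquad c_0=\frac{(\gamma-1)(\sqrt\gamma-1)}{24}.
\]
Let $\tilde B_j$ be the cumulative function of $\hat y_j$. Take $\tilde A_j=A_j$, $\eta_0=0$ and $\eta_j=6h_j$. The numbers $E_j$ of Theorem~\ref{thm:stab} then satisfy
\[
E_j\leq E_n\leq\frac{6c_0\varepsilon k}{\gamma-1}\sum_{i\geq1}\gamma^{-i/2}=\frac{\varepsilon k}4.
\]
Suppose that the hypotheses of that theorem hold for the first $j-1$ links. Then $\|\tilde B_{j-1}-B_{j-1}\|\leq\varepsilon k/4$, so $\|\tilde q_j-q_j\|\leq\varepsilon k/2$ and $\tilde q_j\leq2k$. Proposition~\ref{prop:cal} now gives the hypothesis for link $j$, together with $\|\hat q_j-q_j\|\leq h_j+\varepsilon k/2\leq\varepsilon k$. By induction this holds for every $j$.

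Since $h_j\leq k$, link $j$ uses at most $2k/h_j+7\leq9k/h_j$ equations. The total is at most $9\gamma^n/(c_0(\sqrt\gamma-1)\varepsilon)$.
\end{proof}

\section{Inflows that amplify errors}\label{sec:amp}

In this section we show that the gain $\gamma$ can be attained at all links together, with queues bounded independently of $n\geq2$.

The mechanism is the following. If a flow leaves a link at rate $\theta$, an extra delay $e$ lowers its cumulative outflow by $\theta e$. The next queue feels the \emph{difference} between this perturbation now and at the start of its busy period. If the two have opposite signs, the new delay has size $2\theta|e|$. Finally, a flow of rate $P$ that meets a flow of rate $\theta$ leaves at rate $P/(P+\theta)=\theta$, so the step can be repeated.

\subsection{Prescribing the outflows}

It is easier to design the functions $B_j$ first and to deduce the inflows from them.

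\begin{prop}[\textbf{Realization}]\label{prop:real}
Let $B_0,\dots,B_n$ be piecewise linear cumulative functions with slopes in $[0,\theta]$. Put
\[
Z_j(t)=B_{j-1}(t)+B_j(t)-t,\qquad J_j(t)=-\inf_{s\leq t}Z_j(s),\qquad S_j=Z_j+J_j.
\]
There are piecewise constant inflows with values in $[0,P]$ for which the line produces these $B_j$. They satisfy $I_j=J_j$ and $S_j\leq q_j\leq S_j/(1-\theta)$. Moreover, with $g_j(u)=u-B_j(u)$,
\begin{equation}\label{geq}
g_j(\Lambda_j(t))=B_{j-1}(t)+I_j(t)=g_j(t)+S_j(t).
\end{equation}
\end{prop}

\begin{proof}
Take $A_0=B_0$, noting that $\theta\leq P$ by \eqref{theta}. For $j\geq1$, the function $g_j$ is an increasing bijection of $\R$ with slopes in $[1-\theta,1]$. Define
\[
\Lambda=g_j^{-1}\circ(B_{j-1}+J_j),\qquad A_j=B_j\circ\Lambda.
\]
Then $A_j$ is a piecewise linear cumulative function and $\Lambda=A_j+B_{j-1}+J_j$. Also $g_j(\Lambda(t))-g_j(t)=S_j(t)$, which gives $S_j(t)\leq\Lambda(t)-t\leq S_j(t)/(1-\theta)$.

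For $s\leq t$ we have $R_j(s)=J_j(s)-(\Lambda(s)-s)\leq J_j(t)$. Equality holds at a point $s$ that attains the infimum in $J_j(t)$, because $S_j(s)=0$ there. Hence $I_j=J_j$, $\Lambda_j=\Lambda$ and $\Phi(A_j,B_{j-1})=B_j$.

On an interval where $S_j=0$ we have $A_j=B_j$, with slope at most $\theta\leq P$. On an interval where $S_j>0$, the function $J_j$ is constant. There $\Lambda$ has slope at most $\theta/(1-\theta)$, so $A_j$ has slope at most $\theta^2/(1-\theta)=P$.
\end{proof}

\subsection{A reference trajectory}

We use the following constants, which depend only on $P$:
\[
\kappa=\theta-\frac12,\qquad r=\frac18,\qquad\Delta=\frac{\kappa(1-\theta)}4,\qquad K=\frac3{1-\theta},\qquad L=\Big\lceil\frac2\kappa\Big\rceil+4.
\]
After a warm-up $[0,L]$, time is divided into \emph{rounds} of length $H=n(L+2)$. Round $m\geq0$ starts at $T_m=L+mH$. In each round the links $n,n-1,\dots,2$ are emptied in this order. Link $j$ is empty at the local time
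\[
s_j=2n+(n+1-j)L\qquad(2\leq j\leq n).
\]
All these times are integers, $s_{j-1}=s_j+L$, and $H=s_2+L$.

Let $\psi$ be the $1$-periodic function with $\psi(0)=0$, slope $\kappa$ on $[-\frac14,\frac14]$ and slope $-\kappa$ on $[\frac14,\frac34]$. Then $|\psi|<1/8$. We define $\bar B_0,\dots,\bar B_n$ as follows. On $[0,L]$ they are linear, and $\bar B_j(L)-L/2$ equals $-1/4$ for $j=0$, $3/4$ for $j=1$, and $1/4$ for $j\geq2$. Afterwards $\bar B_0$ and $\bar B_1$ have slope $1/2$. For $j\geq2$, the slope of $\bar B_j$ in each round is given in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Local time & Slope of $\bar B_j$ & Change of $\bar B_j(t)-t/2$\\
\midrule
$[0,\ s_j-3]$ & $1/2+\psi'$ & $0$\\
$[s_j-3,\ s_j]$ & $0$ & $-3/2$\\
$[s_j',\ s_j'+2/\kappa]$ & $\theta$ & $2$\\
$[H-2,\ H]$ & $0$ & $-1$\\
elsewhere & $1/2$ & $0$\\
\bottomrule
\end{tabular}
\caption{One round for $j\geq2$. Here $s_2'=s_2+1$, and $s_j'=s_j$ for $j\geq3$.\label{tab}}
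\end{table}

All slopes lie in $[0,\theta]$, so Proposition~\ref{prop:real} applies. We mark the resulting functions with a bar, except for $Z_j$ and $S_j$.

\begin{prop}[\textbf{Reference trajectory}]\label{prop:ref}
We have $\bar q_j\leq5K/6$ for all $j$. Moreover, for every $m\geq0$:
\begin{enumerate}
\item For $t>L$, $\bar\Lambda_1(t)=t+1$ and $\bar X_0(t)=\bar X_1(t)=1/2$.
\item For $j\geq2$, $\bar I_j$ is constant on $[T_m,T_m+s_j-3]$. If $m\geq1$, its value is $\bar I_j(T_{m-1}+s_j)$. At the integers of this interval $S_j=\ell_j/2$, where $\ell_2=2$ and $\ell_j=1$ for $j\geq3$.
\item Put $\sigma_m=T_m+s_2$. On $(\sigma_m,\sigma_m+1)$ we have $\bar X_2=1/2$ and $\bar R_2=\bar I_2=(m+1)/2$.
\item Let $j\geq3$ and $\sigma=T_m+s_j$. Then $\bar R_j(\sigma)=\bar I_j(\sigma)$, and $\bar R_j(s)\leq\bar I_j(\sigma)-\Delta$ for all $s\leq\sigma+H-3$ with $|s-\sigma|\geq r$.
\end{enumerate}
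\end{prop}

\begin{proof}
Every $Z_j$ increases during the warm-up. At time $L$ we have $\bar I_j=0$, $S_2=1$, and $S_j=1/2$ for $j\neq2$. From then on $S_1=1/2$, and \eqref{geq} gives item 1. We now follow the other links through one round, in local time.

For $j=2$, we have $S_2=1+\psi$ on $[0,s_2-3]$. On $[s_2-3,s_2]$ the function $Z_2$ decreases by $3/2$, so $S_2$ reaches $0$ and $\bar I_2$ increases by $1/2$. On $[s_2,s_2+1]$ we have $S_2=0$, hence $\bar q_2=0$ and $\bar A_2=\bar B_2$, and $\bar I_2$ is constant. Then $S_2$ rises to $2$, and finally returns to $1$.

For $j\geq3$, the round has four parts.
\begin{enumerate}
\item[-] On $[0,s_j-3]$, $S_j=1/2+2\psi\geq1/4$.
\item[-] On $[s_j-3,s_j]$, $Z_j$ decreases by $3/2$, with slopes between $-\theta$ and $-(1-\theta)$. So $\bar I_j$ increases by $1$. On $[s_j-1,s_j]$ we have $S_j=0$, and $\bar I_j$ has slope at least $1-\theta$.
\item[-] On $[s_j,s_j+2/\kappa]$, $S_j$ has slope $\kappa+\psi'\geq0$. This slope equals $2\kappa$ on $[s_j,s_j+1/4]$.
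\item[-] Then $S_j=2+\psi$ until $s_{j-1}-3$. Afterwards $S_j$ falls to $1/2$, rises to $5/2$, and returns to $1/2$.
\end{enumerate}
Thus each $S_j$ ends the round at its initial value and never exceeds $5/2$. This gives the bound on $\bar q_j$ and items 2 and 3.

For item 4, recall that $\bar R_j=\bar I_j-\bar q_j$ and that $\bar q_j(\sigma)=0$. If $s\leq\sigma-r$, then $\bar I_j(s)\leq\bar I_j(\sigma)-(1-\theta)r$. If $\sigma+r\leq s\leq\sigma+H-3$, then $\bar I_j(s)=\bar I_j(\sigma)$ and $\bar q_j(s)\geq S_j(s)\geq2\kappa r$. Both $(1-\theta)r$ and $2\kappa r$ exceed $\Delta$.
\end{proof}

\subsection{Writing and reading}

Fix an integer $N\geq\gamma^n/\Delta$ and put $\delta=\kappa/(4N)$. For $1\leq i\leq N$, let $\omega_i$ be the symmetric tent function of height $1$ supported on $[(i-1)/N,i/N]$. For $v\in[-1,1]^N$ put $V_v=\delta\sum_iv_i\omega_i$.

For each round $m=0,\dots,n-2$, choose a vector $v^m\in[-1,1]^N$ and an index $i_m$. Define
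\begin{equation}\label{pert}
\begin{aligned}
A_0(t)&=\bar A_0(t)-\textstyle\sum_mV_{v^m}(t-\sigma_m+1),\\
A_1(t)&=\bar A_1(t)+\textstyle\sum_mV_{v^m}(t-\sigma_m+1),\\
A_2(t)&=\bar A_2(t)-2\delta\textstyle\sum_m\omega_{i_m}(t-\sigma_m),
\end{aligned}
\end{equation}
and $A_j=\bar A_j$ for $j\geq3$. The vector $v^m$ affects the inflow only during $[\sigma_m-1,\sigma_m]$, when it is written into the composition of the first queue. The index $i_m$ affects the inflow only during $[\sigma_m,\sigma_m+1]$, when it selects the coordinate to be read. We denote this coordinate by $w_m=v^m_{i_m}$.

\begin{thm}[\textbf{Amplification}]\label{thm:amp}
The inflows \eqref{pert} are piecewise constant with values in $[0,P]$, and all queues are at most $5K/6+\Delta<K$. At the time $t^*=T_{n-1}+2n\leq n^2(L+2)$,
\begin{equation}\label{binom}
q_n(t^*)-\bar q_n(t^*)=\delta\,\theta^{n-2}\sum_{m=0}^{n-2}(-1)^m\binom{n-2}m(2-w_m).
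\end{equation}
In particular, the values of $q_n(t^*)$ for $w_m=(-1)^m$ and for $w_m=-(-1)^m$ differ by $2\delta\gamma^{n-2}$.
\end{thm}

\begin{proof}
\emph{Step 1: a priori bounds.} The perturbations have slopes of size at most $2\delta\cdot2N=\kappa$. They act where the reference rate is $1/2$, so all rates stay in $[0,P]$. Apply Theorem~\ref{thm:stab} with $\eta_0=\eta_1=\delta$, $\eta_2=2\delta$ and the other $\eta_j$ equal to zero. Since $\gamma-1=2\kappa$, we have $E_j\leq2\delta\gamma^n/\kappa\leq\Delta/2$. Hence
\begin{equation}\label{apriori}
\|B_j-\bar B_j\|\leq\Delta/2,\qquad\|q_j-\bar q_j\|\leq\Delta.
\end{equation}
This gives the bound on the queues.

Put $e_j^0=0$, and for $1\leq m\leq n-1$ define
\begin{equation}\label{rec}
e_2^m=(2-w_{m-1})\delta,\qquad e_j^m=\theta\,(e_{j-1}^{m-1}-e_{j-1}^m)\quad(j\geq3).
\end{equation}
Let $W(m,\tau)=[T_m+\tau-r,\,T_m+\tau+r]$. For $2\leq j\leq n$, $0\leq m\leq n-1$ and integer $\tau$, we claim that
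\begin{align}
q_j-\bar q_j&=e_j^m&&\text{on }W(m,\tau),\quad\text{if }2j-2\leq\tau\leq s_j-4,\tag{a$_j$}\\
B_j-\bar B_j&=-\theta e_j^m&&\text{on }W(m,\tau),\quad\text{if }2j\leq\tau\leq s_j-4.\tag{b$_j$}
\end{align}
Both claims hold for $m=0$, because nothing is perturbed before $\sigma_0-1$. In the next three steps, $m\geq1$.

\smallskip
\emph{Step 2: proof of} (a$_2$). The sum $A_0+A_1$ is unchanged, so $\Lambda_1=\bar\Lambda_1$. By item 1 of Proposition~\ref{prop:ref}, $B_1(t)=\bar B_1(t)+\sum_lV_{v^l}(t-\sigma_l)$. Therefore
\[
R_2(t)=\bar R_2(t)+\sum_l(2\delta\omega_{i_l}-V_{v^l})(t-\sigma_l).
\]
The maximum of $2\delta\omega_{i_l}-V_{v^l}$ is $(2-w_l)\delta\in[\delta,3\delta]$, since the other tents contribute at most $\delta$. By item 3, the maximum of $R_2$ on $[\sigma_l,\sigma_l+1]$ is thus $(l+1)/2+(2-w_l)\delta$. Outside these intervals $R_2=\bar R_2$.

Let $t\in[T_m,T_m+s_2-3]$, so that $\bar I_2(t)=m/2$. Since $3\delta<1/2$, the supremum that defines $I_2(t)$ is attained in the interval with $l=m-1$. Hence $I_2(t)=\bar I_2(t)+e_2^m$. As $R_2(t)=\bar R_2(t)$, claim (a$_2$) follows.

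\smallskip
\emph{Step 3:} (a$_j$) \emph{implies} (b$_j$). Let $2j\leq\tau\leq s_j-4$. Put $u_0=T_m+\tau$, $p=u_0-\ell_j$ and $e=e_j^m$. On $[p-r,p+r]$ we have $A_j=\bar A_j$ and, by (a$_j$), $\Lambda_j=\bar\Lambda_j+e$. By \eqref{apriori}, $|e|\leq\Delta\leq2\kappa r$.

By item 2, $\bar g_j(u_0)-\bar g_j(p)=\ell_j/2=S_j(p)$. So \eqref{geq} gives $\bar\Lambda_j(p)=u_0$. On $[p-r,p+r]$ the function $\bar B_{j-1}+\bar I_j$ has slope at least $1/2$. Within distance $1/4$ of $u_0$, $\bar B_j$ has slope $\theta$ and $\bar g_j$ has slope $1-\theta$. By \eqref{geq} again, $\bar\Lambda_j([p-r,p+r])$ contains the interval with center $u_0$ and radius
\[
\min\Big\{\frac14,\ \frac r{2(1-\theta)}\Big\}\geq(1+2\kappa)r\geq r+|e|.
\]
Given $u\in W(m,\tau)$, we can therefore choose $t\in[p-r,p+r]$ with $\bar\Lambda_j(t)=u-e$. Then $\Lambda_j(t)=u$, and
\[
B_j(u)=A_j(t)=\bar A_j(t)=\bar B_j(u-e)=\bar B_j(u)-\theta e.
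\]

\smallskip
\emph{Step 4:} (b$_{j-1}$) \emph{implies} (a$_j$) \emph{for $j\geq3$.} Here $R_j=\bar R_j-(B_{j-1}-\bar B_{j-1})$. Let $t\in W(m,\tau)$ with $2j-2\leq\tau\leq s_j-4$, and put $\sigma=T_{m-1}+s_j$. By item 2, $\bar I_j(t)=\bar I_j(\sigma)$.

Since $2j-2\leq s_j\leq s_{j-1}-4$, claim (b$_{j-1}$) applies to $W(m-1,s_j)=[\sigma-r,\sigma+r]$. The maximum of $R_j$ on this window is therefore $\bar I_j(\sigma)+\theta e_{j-1}^{m-1}$. By \eqref{apriori}, this number is at least $\bar I_j(\sigma)-\Delta/2$. At every other time $s\leq t$, item 4 and \eqref{apriori} give $R_j(s)\leq\bar I_j(\sigma)-\Delta/2$. Consequently
\[
I_j(t)=\bar I_j(t)+\theta e_{j-1}^{m-1}.
\]
Claim (b$_{j-1}$) on $W(m,\tau)$ gives $R_j(t)=\bar R_j(t)+\theta e_{j-1}^m$. Subtracting, we obtain (a$_j$).

\smallskip
By induction, $q_n(t^*)-\bar q_n(t^*)=e_n^{n-1}$. Iterating \eqref{rec} gives \eqref{binom}. The last assertion follows from $\sum_m\binom{n-2}m=2^{n-2}$.
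\end{proof}

The two inflows in the last assertion can be taken with the same indices $i_m$. Their cumulative functions then differ by at most $2\delta$, so the factor $\gamma^n$ in Theorem~\ref{thm:stab} has the right order.

\section{Limits of a digital twin}\label{sec:limits}

In this section we combine the previous results. We begin with the size of the model, and then turn to the resolution of its data.

\subsection{Number of equations}

We use the Borsuk--Ulam theorem \cite{Matousek} in the following form. If $N>d$ and $\Psi$ is a continuous map from the boundary of $[-1,1]^N$ to $\R^d$, then $\Psi(v)=\Psi(-v)$ for some $v$ in this boundary.

\begin{thm}[\textbf{Optimal size}]\label{thm:main}
Let $P>1/2$. For all $n\geq2$, $d\geq1$ and $k>0$,
\[
c\,k\min\Big\{1,\frac{\gamma^n}d\Big\}\ \leq\ \mathcal E_n(d)\ \leq\ C\,k\min\Big\{1,\frac{\gamma^n}d\Big\}.
\]
The lower bound holds even if only the last queue has to be predicted, and only up to time $Cn^2k/\mu$.
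\end{thm}

\begin{proof}
If $d\geq C_0\gamma^n$, the upper bound is Theorem~\ref{thm:upper} with $\varepsilon=C_0\gamma^n/d$. Otherwise the constant prediction $k/2$ suffices.

For the lower bound we may assume $k=K$, since the rescaling in Remarks~\ref{rem:basic} takes models to models of the same dimension. Fix a model and take $N=\max\{d+1,\lceil\gamma^n/\Delta\rceil\}$. By Theorem~\ref{thm:amp}, all inflows of the form \eqref{pert} are admissible. We build two of them, $X^+$ and $X^-$, one round at a time.

Suppose that the model has the same state under $X^+$ and $X^-$ at time $\sigma_m-1$, as it does for $m=0$. Its state at time $\sigma_m$ is then a function $\Psi(v^m)$, the same function for both inflows. It does not depend on $i_m$ or on later choices. It is continuous, because solutions of differential equations depend continuously on parameters.

Choose $v$ in the boundary of the cube with $\Psi(v)=\Psi(-v)$, and an index $i$ with $|v_i|=1$. Replacing $v$ by $-v$ if necessary, we may assume $v_i=(-1)^m$. Use $v^m=\pm v$ in $X^\pm$, and $i_m=i$ in both. The two states agree at time $\sigma_m$. From then on the two inflows coincide until the next vector is written, so the states continue to agree.

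After round $n-2$ no more vectors are written. The model therefore makes the same prediction for both inflows at time $t^*$. By Theorem~\ref{thm:amp}, this prediction is wrong for one of them by at least
\[
\delta\gamma^{n-2}=\frac{\kappa\gamma^{n-2}}{4N}\geq\frac\kappa{8\gamma^2}\min\Big\{\Delta,\frac{\gamma^n}d\Big\}.\qedhere
\]
\end{proof}

\begin{rems}
\leavevmode
\begin{enumerate}
\item \emph{Models built link by link.} Suppose that the number of equations per link is polynomial in $n$. For large $n$ the error is then at least $ck$, which is within a constant factor of the error of always predicting $k/2$. No choice of $\alpha$ in \eqref{logistic}, and no separation rule allowed by Definition~\ref{def:model}, avoids this.
\item \emph{Finite memory.} The lower bound also holds for a deterministic simulator that reads the inflow rates in real time, has a clock, and keeps $d$ bits of memory. Since $2^N>2^d$, two distinct vectors of $\{-1,1\}^N$ lead to the same memory at time $\sigma_m$. They have opposite entries at some index, which is all that the proof uses.
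\item \emph{Smooth inflows.} The lower bound remains true for continuous inflows, as assumed in \cite{CRV}. Increase $N$ by one and keep the last coordinate of each $v^m$ equal to zero. Convolve all inflows with a smooth probability density supported in $[0,\beta]$, where $\beta<1/N$. Writing still ends by $\sigma_m$ and reading does not start earlier, so the same argument applies. By Theorem~\ref{thm:stab}, the change in the queues tends to zero with $\beta$, uniformly in all choices.
\end{enumerate}
\end{rems}

\subsection{Aggregation time}

Suppose now that the twin receives only the counts $A_j((i+1)dt)-A_j(i\,dt)$ of the external flows. We allow its prediction to be any function of all these counts, including future ones. Let $\mathcal A_n(dt)$ be the infimum, over all such functions, of the worst-case queue error on admissible inflows.

\begin{thm}[\textbf{Optimal aggregation error}]\label{thm:agg}
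Let $P>1/2$. For all $n\geq2$, $dt>0$ and $k>0$,
\[
c\min\{k,\gamma^n\mu\,dt\}\ \leq\ \mathcal A_n(dt)\ \leq\ C\min\{k,\gamma^n\mu\,dt\}.
\]
\end{thm}

\begin{proof}
Take $\mu=1$. Let $\tilde A_j$ interpolate $A_j$ linearly between the multiples of $dt$. It is $P$-Lipschitz, and $\|\tilde A_j-A_j\|\leq P\,dt$. By Theorem~\ref{thm:stab}, the exact line fed with the $\tilde A_j$ has error at most $2P\gamma^{n+1}dt/(\gamma-1)^2$. Together with the constant prediction $k/2$, this proves the upper bound.

For the lower bound, put
\[
N=\Big\lceil\max\Big\{\frac{\gamma^n}\Delta,\ \frac k{K\,dt}\Big\}\Big\rceil,\qquad h_0=\frac k{KN}\leq dt,\qquad h=\frac{dt}{\lceil dt/h_0\rceil}\in\Big[\frac{h_0}2,h_0\Big].
\]
Consider the two inflows \eqref{pert} with $v^m=\pm(-1)^m(1,\dots,1)$ and $i_m=1$. Their cumulative functions agree at all multiples of $1/N$. Rescale both by $\zeta=Nh\leq k/K$. They become admissible, and their cumulative functions agree at all multiples of $h$, hence at all multiples of $dt$. They therefore produce the same counts. By Theorem~\ref{thm:amp}, any prediction is wrong for one of them by at least
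\[
\zeta\delta\gamma^{n-2}=\frac{\kappa\gamma^{n-2}h}4\geq\frac\kappa{16\gamma^2}\min\Big\{\frac{\Delta k}K,\ \gamma^n dt\Big\}.\qedhere
\]
\end{proof}

\begin{rem}
An aggregation error of order $\mu\,dt$, as estimated in \cite{CRV} for one server, can thus be guaranteed on a line of fixed length. The constant necessarily grows like $\gamma^n$, whatever queue model is used.
\end{rem}

\section{Conclusions}

We have studied a line of $n$ FIFO fluid queues with flows of at most two hops, inflow rates at most $P\mu$ where $P>1/2$, and queues at most $k$. For $\varepsilon$ below a threshold that depends only on $P$, a worst-case error of $\varepsilon k$ requires $\Theta(\gamma^n/\varepsilon)$ differential equations, where $\gamma=\sqrt{P^2+4P}-P$. If the traffic is aggregated, the largest usable aggregation time is $\Theta(\varepsilon k/(\mu\gamma^n))$. The base $\gamma$ equals $\sqrt5-1$ for $P=1$ and tends to $2$ as $P$ grows. An explicit smooth model attains the optimal size. It places most of its equations at the first links, whose errors are amplified the most.

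\medskip

These results do not contradict the experiments in \cite{CRV}. Our difficult inflows are coordinated across the links and keep them busy almost all the time. We have also made no attempt to optimize the constants, so the bounds say little numerically about short lines. What they show is that a guarantee for a small twin of a long FIFO line must assume more about the traffic than bounds on peak rates and queue sizes. We leave open how many equations are needed when the flows are random and independent.

\begin{thebibliography}{99}

\bibitem{CRV} F. Coltraro, M. Ruiz, L. Velasco, The logistic queue model: theoretical properties and performance evaluation, arXiv:2405.17528 (2024).

\bibitem{CURSA} M. Ruiz, F. Coltraro, L. Velasco, CURSA-SQ: a methodology for service-centric traffic flow analysis, J. Opt. Commun. Netw. 10 (2018).

\bibitem{Vickrey} W. S. Vickrey, Congestion theory and transport investment, Amer. Econ. Rev. 59 (1969).

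\bibitem{HFY} K. Han, T. L. Friesz, T. Yao, A partial differential equation formulation of Vickrey's bottleneck model, part I: methodology and theoretical analysis, Transp. Res. B 49 (2013).

\bibitem{Agnew} C. E. Agnew, Dynamic modeling and control of congestion-prone systems, Oper. Res. 24 (1976).

\bibitem{Briat} C. Briat, E. A. Yavuz, H. Hjalmarsson, K. H. Johansson, U. T. J\"onsson, G. Karlsson, H. Sandberg, The conservation of information, towards an axiomatized modular modeling approach to congestion control, IEEE/ACM Trans. Netw. 23 (2015); arXiv:1303.3796.

\bibitem{Figueiredo} D. R. Figueiredo, B. Liu, Y. Guo, J. Kurose, D. Towsley, On the efficiency of fluid simulation of networks, Computer Science Technical Report 04-82, University of Massachusetts Amherst (2004).

\bibitem{BS} A. Bouillard, G. Stea, Exact worst-case delay in FIFO-multiplexing feed-forward networks, IEEE/ACM Trans. Netw. 23 (2015).

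\bibitem{Whitt} W. Whitt, Large fluctuations in a deterministic multiclass network of queues, Management Sci. 39 (1993).

\bibitem{Bramson} M. Bramson, Instability of FIFO queueing networks, Ann. Appl. Probab. 4 (1994).

\bibitem{Andrews} M. Andrews, Instability of FIFO in session-oriented networks, J. Algorithms 50 (2004).

\bibitem{SVZ} L. Sering, L. Vargas Koch, T. Ziemke, Convergence of a packet routing model to flows over time, in: Proc. 22nd ACM Conference on Economics and Computation (2021).

\bibitem{DHM} R. A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989).

\bibitem{BEFK} R. Ben Basat, G. Einziger, R. Friedman, Y. Kassner, Efficient summing over sliding windows, in: Proc. SWAT (2016).

\bibitem{PCD} A. Polemitis, N. Christakis, D. Drikakis, Exact finite-horizon memory, conditioning, and dissipative decay in coarse upwind finite-volume prediction, arXiv:2608.08633 (2026).

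\bibitem{Brown} R. Brown, Calendar queues: a fast $O(1)$ priority queue implementation for the simulation event set problem, Commun. ACM 31 (1988).

\bibitem{Matousek} J. Matou\v{s}ek, Using the Borsuk--Ulam Theorem, Springer, 2003.

\end{thebibliography}

\end{document}
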